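# THE EXACT MINIMAX ERROR OF CLASSIFICATION BY MEANS OF SEPARATELY TRAINED LIKELIHOOD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classifiers fit a likelihood function, or some other score, to each pattern class separately and choose the class with the larger score. We determine how well this can be done for two classes in $R^n$ that are separated by a polynomial of degree at most $d$. The data are digitized at an arbitrary finite resolution, the two scores may share randomness, and the criterion is the larger of the two class error probabilities. As the training sets grow, the minimax error tends to exactly $\frac12-\frac1{2n}$ for every $d\ge2$, and to exactly $\frac12-\frac1n$ for $d=1$ and even $n$. The lower bounds hold for every sample size. The upper bounds come from a new rule, which beats guessing for every semialgebraic family of decision regions.

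\* \* \*

Bennett, de Figueiredo and Thompson [2] classified crops by fitting B-spline potential functions to each class and comparing the resulting likelihood functions. The same design is used today with deep generative models [14]. Goldberg [4,5] asked what is lost by training on one class at a time, and showed that several families can be learned in this way, among them linear discriminants in the plane. In a related framework, Long, Servedio and Simon [10] constructed a problem for which separate training fails and joint training succeeds. We know of no earlier determination of the loss for linear or polynomial discriminants in general dimension.

Section 1 formulates the problem and states the answer. Section 2 gives a rule that attains it, and section 3 shows that no rule does better. Section 4 draws the consequences for potential functions and remote sensing. The proofs are in the Appendix.

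## 1. Separately Trained Likelihood Functions and Their Minimax Error

Let an observation consist of $n$ channels, each digitized to $M$ levels, so that it lies in $X_M=\{1,\dots,M\}^n$. The pattern classes $H^1,H^2$ have distributions $\mu_1,\mu_2$ on $X_M$. They are *$d$-separable* if some polynomial of degree at most $d$ is positive on the support of $\mu_1$ and negative on that of $\mu_2$. The training sets $T_1,T_2$ are independent, and $T_j$ consists of $N$ independent observations from $\mu_j$. One may proceed in two ways:

(a) construct a score $s_j(x,T_j)$ for each class, and assign $x$ to $H^1$ exactly when

$$s_1(x,T_1)>s_2(x,T_2);\tag{1}$$

(b) construct a discriminant function from $T_1$ and $T_2$ together.

A rule of the form (1) will be called a *class-by-class rule*. The pair $(s_1,s_2)$ may be any random pair of real functions, independent of the data. No normalization, smoothness or limit on computation is imposed.

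Let $e_j$ be the probability that a new observation from $H^j$ is misclassified, averaged over the training sets and the randomness of the rule. Then $\max(e_1,e_2)$ is the probability of error under the least favorable prior probabilities. Define

$$R_{n,d}(N)=\sup_M\ \inf_{(s_1,s_2)}\ \sup_{\mu_1,\mu_2}\ \max(e_1,e_2),\tag{2}$$

where the last supremum is over $d$-separable pairs. This is nonincreasing in $N$, and we write $R_{n,d}$ for its limit.

Tossing a coin gives the value $\frac12$. Under (b) the corresponding limit is zero, since one may use any polynomial that separates the training sets [15]. Under (a) we have the following result.

**Theorem 1.** *For all $n\ge1$ and $d\ge2$,*

$$R_{n,d}=\frac12-\frac1{2n}.\tag{3}$$

*For all even $n$,*

$$R_{n,1}=\frac12-\frac1n.\tag{4}$$

*For odd $n\ge3$, $\ \frac12-\frac1{n-1}\le R_{n,1}\le\frac12-\frac1n$.*

Theorem 1 follows from Theorems 2 and 3 below.

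## 2. A Classification Rule Based on Walls

A *semialgebraic family* is a collection $\{x:(x,\theta)\in\Sigma\}$, $\theta\in R^p$, where $\Sigma$ is defined by a Boolean combination of finitely many polynomial inequalities. Examples are the decision regions of polynomials of bounded degree and of splines with bounded degree and a bounded number of knots. A family of functions is semialgebraic if their graphs form such a family.

Fix a semialgebraic family $\mathcal S$ of decision regions. A *wall in channel $i$* is a real function $g(x)$ that depends only on $x_1,\dots,x_{i-1}$. Its *sign* at $x$ is $\operatorname{sgn}(x_i-g(x))\in\{-1,0,1\}$. In the Appendix we associate with $\mathcal S$ and $M$ a finite supply $G_i$ of walls in each channel.

All sets $A\subset G_i$ used by the rule contain the constants $0$ and $M+1$. The *width* of $A$ at $x$ is

$$w_A(x)=\min\{g(x):g\in A,\ g(x)\ge x_i\}-\max\{g(x):g\in A,\ g(x)\le x_i\}.\tag{5}$$

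A wall *improves* $A$ at $x$ if its value lies strictly between the maximum and the minimum in (5). We call $A$ *$\delta$-tight* for $\mu$ if each wall of $G_i$ improves $A$ on a set of $\mu$-probability at most $\delta$.

From its own training set, each class computes:

1. in each channel $i$, a *coarse* tight set $A_i$, and a *fine* set $B_i$ that is tight with a much smaller $\delta$;
2. a random *veto region* $V$, which is a union of boundedly many members of $\mathcal S$, or their complements, containing none of its training points.

The tolerances depend on an accuracy parameter $\varepsilon$ and are given in (A-1). The veto region is given by Lemma 4.

A channel $i$ and one of the two classes are now chosen uniformly at random. The chosen class uses the score $-w_{B_i}(x)$, and the other uses $-w_{A_i}(x)$. On its own veto region, each class lowers its score to $-M-2$. Ties go to the chosen class, which is arranged by adding a small constant to its score.

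**Theorem 2.** *Suppose*

(I) *$\mathcal S$ is a semialgebraic family of subsets of $R^n$;*

(II) *either $\rho=1$, or else $\rho=2$, $n\ge2$ and $\mathcal S$ is the family of open half-spaces.*

*Then for each $\varepsilon\in(0,1)$ there is an $N_0$, depending only on $\mathcal S$ and $\varepsilon$, with the following property. For all $N\ge N_0$, all $M$, and all distributions on $X_M$ such that $\mu_1(S)=1$ and $\mu_2(S)=0$ for some $S\in\mathcal S$, the rule satisfies*

$$\max(e_1,e_2)\le\frac12-\frac{\rho}{2n}+5\varepsilon.\tag{6}$$

The class that uses its fine walls wins nearly all of its own observations. The main work is to show that the other class, at nearly all of its own observations, still wins in at least $\rho$ of the $n$ channels. The tight sets come from a result on the election of committees, due to Cheng, Jiang, Munagala and Wang [3] and Jiang, Munagala and Wang [8].

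## 3. Optimality of the Rule

**Theorem 3.** *Let $b=n$ if $d\ge2$, and let $b=\lfloor n/2\rfloor$ if $d=1$ and $n\ge2$. Then, for every $N$,*

$$R_{n,d}(N)\ge\frac12-\frac1{2b}.\tag{7}$$

The proof first uses Ramsey's theorem, as in the work of Alon, Livni, Malliaris and Moran on private learning [1]. This gives a subgrid on which the decision probabilities depend essentially only on the order of the observations in each channel.

We then show that a comparison of two real scores has at most one unit of sensitivity to divide among the channels. This is a probabilistic counterpart of the dp-minimality of linear orders [12]. Its proof uses the Hilbert matrix, as in the study of triangular truncation by Kwapień and Pełczyński [9].

## 4. Consequences for Potential Functions and Remote Sensing

Values of the limiting minimax error are listed in Table I. The experiments in [2] used one and three channels of a twelve-channel instrument.

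TABLE I

| $n$ | 1 | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|---|
| $d=1$ | 0 | 0 | at most 1/6 | 1/4 | 1/3 | 5/12 |
| $d\ge2$ | 0 | 1/4 | 1/3 | 3/8 | 5/12 | 11/24 |

The lower bounds apply to the sample normal rule of [2] and to the nearest neighbor rule. They also apply to every potential function rule in which each class chooses its kernel and mesh parameter from its own data. Rules tuned on the pooled data belong under (b).

The bound (7) remains true for measurable rules on $R^n$ and classes with smooth, compactly supported densities. Indeed, for fixed $M$, sufficiently small smooth noise preserves the separability of all separable pairs on $X_M$. Adding such noise to every observation turns a rule on $R^n$ into a randomized rule on $X_M$. Thus the consistency proved in [2] for each fixed density cannot yield uniformly small classification error wherever (7) is positive.

The scores of section 2 can be made into probability functions on $X_M$. Apply one increasing affine map that makes both scores positive with sums below one, and let each class put its remaining mass on its first training point. Since the supports are disjoint, neither error increases. Hence Theorem 1 also holds when the scores must be likelihood functions.

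For $n,d\ge2$ the limit lies strictly between $0$ and $\frac12$. Schapire's equivalence of weak and strong learning [11] therefore fails for class-by-class rules.

These are worst-case results. The resolution needed in Theorem 3 and the sample size $N_0$ in Theorem 2 are very large, and we make no claim of practical efficiency. We have not determined $R_{n,1}$ for odd $n\ge3$.

## Appendix

We use standard facts about semialgebraic families [13]. They are closed under Boolean operations and projections, they have finite Vapnik–Chervonenkis dimension, and in a family of subsets of the line the number of boundary points is bounded. Over a family of finite dimension, empirical frequencies converge uniformly in probability, at a rate independent of the distribution [15].

### Proof of Theorem 2

If $\rho=1$, enlarge $\mathcal S$ to contain complements. If $\rho=2$, its traces on $X_M$ are already closed under complements.

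**Lemma 1.** *There are an integer $r$ and semialgebraic families of walls, one in each channel and containing the constants, such that:*

(E1) *for each $S\in\mathcal S$, membership of $x$ in $S$ is determined by the signs at $x$ of at most $r$ walls;*

(E2) *for any walls $g,g'$ in channel $i$, $\operatorname{sgn}(g(x)-g'(x))$ is determined by the signs at $x$ of at most $r$ walls in channels below $i$.*

*Proof.* This is cylindrical decomposition. We use induction on $n$, the case $n=0$ being trivial. For $S\in\mathcal S$, let $g_{S,l}(x)$ be the $l$-th boundary point of the fiber of $S$ over $(x_1,\dots,x_{n-1})$, or $0$ if there is no such point. Boundedly many $l$ are needed. These functions and the constants are the walls in channel $n$.

Partition $R^{n-1}$ according to the number of boundary points, and according to which of these points and of the intervals they determine lie in $S$. There are boundedly many parts. These parts, as $S$ varies, and the sets $\{g<g'\}$ form a semialgebraic family in $R^{n-1}$. Apply the induction hypothesis to it. ∎

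If $\rho=2$, we take all affine walls and $r=1$. A nonconstant affine function equals $c(x_i-g(x))$, $c\neq0$, for a unique channel $i$ and affine wall $g$. We call $g$ *its wall* and use it in (E1) and (E2).

Given $M$, keep one member of $\mathcal S$ for each trace on $X_M$. For $i=n,\dots,1$, let $G_i$ consist of the constants $0,M+1$ and the channel-$i$ walls supplied by (E1) for the kept sets and by (E2) for pairs in $G_j$, $j>i$. From now on only these finitely many sets and walls are used.

**Lemma 2.** *For each $\delta\in(0,1)$ there is a $K(\delta)$, depending only on $\delta$, such that every distribution on $X_M$ has a $(\delta/2)$-tight set of at most $K(\delta)$ walls in each channel.*

*Proof.* We recall the argument of [3,8]. Take finitely many candidates and finitely many voters of total weight one. Each voter has a utility for each candidate, and values a committee by its best member. We claim that, for $\gamma\in(0,1)$, there is a committee of size bounded in terms of $\gamma$ to which no candidate is strictly preferred by voters of weight more than $\gamma$.

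Let $m=\lceil8/\gamma\rceil$. If a challenger and $m$ committee members are drawn independently from one distribution, a given voter strictly prefers the challenger with probability at most $1/(m+1)$. By the minimax theorem, there is therefore a random committee of size at most $m$ against which every candidate wins expected weight at most $1/m$.

Some realization of this committee gives voters of weight at least $\frac12$ no less than their median utility. If one of them strictly prefers a candidate $g$ to that realization, then he strictly prefers $g$ to the random committee with probability at least $\frac12$. For each $g$, such voters have weight at most $2/m$.

Remove the voters who received at least their median, and repeat with the rest. After $\lceil\log_2(2/\gamma)\rceil$ rounds, take the union of the committees. Any candidate wins weight at most $4/m+\gamma/2\le\gamma$ against it. This proves the claim.

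Now let the voters be the points $x$, the candidates the walls in $G_i$, and $\gamma=\delta/4$. Give $g$ utility $-g(x)$ if $g(x)\ge x_i$, and $-\infty$ otherwise. Elect a second committee in the same way from below. The union of the two, with the two constants, is $(\delta/2)$-tight. ∎

Put $k=7^n+1$ and define, in the order $i=n,\dots,1$,

$$\ell_i=kr+r\sum_{j>i}\bigl(\ell_j+K(\delta_j')\bigr)^2,\qquad \delta_i=\frac{\varepsilon}{nk\ell_i},\qquad \delta_i'=\frac{\varepsilon}{K(\delta_i)}.\tag{A-1}$$

A class obtains $A_i$ and $B_i$ by applying Lemma 2 to its empirical distribution, with $\delta=\delta_i$ and $\delta=\delta_i'$ respectively.

For the next two lemmas, fix the training set $T$ of one class and its fine sets $B_1,\dots,B_n$. Two points of $X_M$ lie in the same *cell* if, for each $i$, the numbers $x_i$ and $g(x)$, $g\in B_i$, are in the same order at both points, ties included. The number of cells has a bound $c_0$ independent of $M$ and $N$.

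Given $S^1,\dots,S^k\in\mathcal S$, form lists $L_n,\dots,L_1$. The list $L_i$ consists of the channel-$i$ walls supplied by (E1) for these sets and by (E2) for pairs in $L_j\cup B_j$, $j>i$. Then $|L_i|\le\ell_i$. Moreover, the signs at $x$ of the walls in $L_1,\dots,L_{i-1}$ determine the order at $x$ of the walls in $L_i\cup B_i$.

Call $x$ *pinched in channel $i$* if some $g,g'\in L_i$ satisfy

$$g(x)\le x_i\le g'(x),\qquad g'(x)-g(x)<w_{B_i}(x).\tag{A-2}$$

Points $x^a$ and sets $S^a$ form a *star* if $x^a\in S^{a'}$ exactly when $a=a'$.

**Lemma 3.** *If $x^1,\dots,x^k$ lie in one cell and form a star with $S^1,\dots,S^k$, then some $x^a$ is pinched in at least $\rho$ channels.*

*Proof.* In each channel, two fixed walls $f_-,f_+\in B_i$ attain the maximum and the minimum in (5), for $A=B_i$, throughout the cell.

*Step 1.* We show that the points of the cell that are pinched in none of the channels $1,\dots,m$ have at most $2^m$ different sign vectors on $L_1\cup\dots\cup L_m$.

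Let $i\le m$, and consider such points with a common sign vector on $L_1\cup\dots\cup L_{i-1}$. The walls of $L_i\cup B_i$ are in the same order at all of them. Their sign vectors on $L_i$ are therefore totally ordered componentwise. It suffices to show that at most two occur.

If $f_-(x)=x_i$ on the cell, only one occurs. Otherwise $f_-(x)<x_i<f_+(x)$ on the cell. Suppose three distinct vectors occur, in increasing order, at $x,y,z$. Choose $g\in L_i$ with smaller sign at $x$ than at $y$, and $g'\in L_i$ with smaller sign at $y$ than at $z$. Then

$$g(y)\le y_i\le g'(y),\qquad f_-(x)<x_i\le g(x),\qquad g'(z)\le z_i<f_+(z).$$

Since the order of the walls is common, $f_-(y)<g(y)$ and $g'(y)<f_+(y)$. Thus $y$ is pinched in channel $i$, a contradiction.

By (E1), the points of the star have different sign vectors. Since $k>2^n$, the lemma follows for $\rho=1$.

*Step 2.* Let $\rho=2$. Consider stars whose points lie in the cell and are each pinched in at most one channel. Require their sets to have the form $\{\lambda>0\}$, where $\lambda$ is affine and is either constant or has its wall in $L_1\cup\dots\cup L_m$. Let $\kappa_m$ be the largest size of such a star. Clearly $\kappa_0\le1$.

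Take such a star with $m\ge1$. At most $\kappa_{m-1}$ of its sets do not involve $x_m$. The others have the form $\{x_m>h^a(x)\}$ or $\{x_m<h^a(x)\}$ with $h^a\in L_m$. The two forms are symmetric, so let $I$ index those of the first. For distinct $a,a'\in I$,

$$h^a(x^a)<x^a_m\le h^{a'}(x^a).\tag{A-3}$$

With $f_\pm$ taken in channel $m$, each $a\in I$ falls into one of three groups.

(i) $h^a(x^a)<f_-(x^a)$. By (A-3), these points form a star with the sets $\{h^a<f_-\}$. Any walls of these sets are in the lower lists, so there are at most $\kappa_{m-1}$ such points.

(ii) $h^{a'}(x^a)\ge f_+(x^a)$ for all $a'\in I\setminus\{a\}$. These points form a star with the sets $\{h^a<f_+\}$. Again there are at most $\kappa_{m-1}$.

(iii) Neither holds. Then $f_-\le h^a<x^a_m\le h^{a'}<f_+$ at $x^a$ for some $a'$. So $x^a$ is pinched in channel $m$, and hence in no lower channel. For any two indices $a,a'$ in this group, $h^a-h^{a'}$ is negative at $x^a$ and positive at $x^{a'}$. The points therefore have different sign vectors on the lower lists, and by Step 1 there are at most $2^{m-1}$ of them.

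Hence $\kappa_m\le5\kappa_{m-1}+2^m$, which gives $\kappa_n\le7^n<k$. ∎

A *rival* is a triple $(\nu,S,A)$ with the following properties. The set $S\in\mathcal S$ contains no point of $T$, the distribution $\nu$ on $X_M$ has $\nu(S)=1$, and $A=(A_1,\dots,A_n)$, where $A_i$ is $\delta_i$-tight for $\nu$. The *bad set* of the rival is

$$Z=\{x:\ w_{A_i}(x)<w_{B_i}(x)\text{ for fewer than }\rho\text{ channels }i\}.$$

**Lemma 4.** *There is an integer $t$, independent of $M$, $N$ and $T$, and a random union $V$ of at most $t$ members of $\mathcal S$ disjoint from $T$, such that every rival satisfies*

$$E\,\nu(Z\setminus V)\le5\varepsilon.\tag{A-4}$$

*Proof.* If there are no rivals, take $V$ empty. There are finitely many possible $V$. By the minimax theorem, it therefore suffices to prove (A-4) on average over an arbitrary finitely supported distribution $\pi$ of rivals, with $V$ allowed to depend on $\pi$. Put

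$$c_1=(1+c_0/\varepsilon)^{c_0},\qquad \eta=\varepsilon/\max(c_1,k^2),$$

and choose $t$ with $(1-\eta^2)^t\le\varepsilon$.

Let $V$ be the union of the sets $S$ of $t$ rivals drawn independently from $\pi$. Call $x$ *rare* if $\pi\{x\in S\}<\eta^2$. A point that is not rare escapes $V$ with probability at most $\varepsilon$. Writing $Z'$ for the rare points of $Z$, it remains to prove

$$E_\pi\,\nu(Z')\le4\varepsilon.\tag{A-5}$$

The *profile* of a rival is the vector $p=(p_C)$, indexed by the cells, in which $p_C$ is $\nu(Z'\cap C)$ rounded down to a multiple of $\varepsilon/c_0$. With $|p|=\sum_Cp_C$, we have $\nu(Z')\le|p|+\varepsilon$. There are at most $c_1$ profiles, so those of $\pi$-probability below $\eta$ have total probability at most $\varepsilon$. Thus (A-5) follows if every other profile has $|p|\le2\varepsilon$.

Fix a profile of probability at least $\eta$, with $|p|>0$. Draw $k$ independent rivals $(\nu^a,S^a,A^a)$ from $\pi$ conditioned on this profile. Independently draw one cell $C$, with probability $p_C/|p|$. Then draw each $x^a$ from $\nu^a$ conditioned on the rare points of its bad set that lie in $C$. Form the lists $L_i$ from $S^1,\dots,S^k$.

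For $a'\ne a$, the point $x^a$ is rare and independent of $S^{a'}$, so

$$\Pr\{x^a\in S^{a'}\}\le\eta^2/\eta=\eta.\tag{A-6}$$

Given the $k$ rivals, the lists are fixed and the law of $x^a$ is at most $\nu^a/|p|$. Hence

$$\Pr\{\text{some wall of }L_i\text{ improves }A_i^a\text{ at }x^a\}\le\ell_i\delta_i/|p|.\tag{A-7}$$

Suppose none of the events in (A-6) and (A-7) occurs. Then we have a star in one cell, and by Lemma 3 some $x^a$ is pinched in $\rho$ channels. In each of these channels the walls in (A-2) do not improve $A_i^a$ at $x^a$, so $w_{A_i^a}(x^a)<w_{B_i}(x^a)$. This is impossible, because $x^a$ lies in the bad set of its rival.

Consequently

$$1\le k^2\eta+\frac{k}{|p|}\sum_i\ell_i\delta_i\le\varepsilon+\frac{\varepsilon}{|p|}.$$

Since $|p|\le1$, this gives $|p|\le2\varepsilon$. ∎

Each class draws its veto region according to Lemma 4, using private randomness.

The sets $\{x:g\text{ improves }A\text{ at }x\}$, with $|A|$ bounded, lie in a semialgebraic family that does not depend on $M$. By uniform convergence there is therefore an $N_0$, independent of $M$, such that for $N\ge N_0$ the following hold with probability at least $1-\varepsilon$:

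- every $A_i$ of class $H^1$ is $\delta_i$-tight for $\mu_1$, and every $B_i$ is $\delta_i'$-tight;
- every member of $\mathcal S$ disjoint from $T_1$ has $\mu_1$-probability at most $\varepsilon/t$.

Fix such a $T_1$ and draw $x$ from $\mu_1$. Class $H^1$ vetoes $x$ with probability at most $\varepsilon$. We bound the remaining errors in the two cases.

If $H^1$ uses its fine set, some coarse wall of $H^2$ improves that set at $x$ with probability at most $K(\delta_i)\delta_i'=\varepsilon$. Otherwise the width for $H^1$ is no larger than that for $H^2$, and $H^1$ wins.

If $H^1$ uses its coarse set, then $\mu_1$, the separating set and the coarse sets of $H^1$ form a rival for $T_2$. By (A-4), except with probability $5\varepsilon$, either $H^2$ vetoes $x$ or $H^1$ has the strictly smaller width in at least $\rho$ channels. The channel is chosen independently, so the conditional error is then at most $1-\rho/n$.

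Altogether,

$$e_1\le2\varepsilon+\tfrac12\varepsilon+\tfrac12(5\varepsilon+1-\rho/n).$$

The same argument applies to $e_2$, and (6) follows. ∎

### Proof of Theorem 3

Fix $N$ and write $R=R_{n,d}(N)$. A *sample* is a list of $N$ points. A *system* consists of a point $x$ and some samples, all of whose points have distinct $i$-th coordinates for each $i$. Its *order type* records the order of these labeled points in each channel.

For a system $(x,T,W)$, where $W=(W^1,\dots,W^q)$ and $q=1$ or $4$, consider

$$\Pr\{s_1(x,T)>\max_{l\le q}s_2(x,W^l)\},\tag{A-8}$$

the probability being over the randomness of the rule.

The product Ramsey theorem [6] states that for all $n,p,c,m$ there is an $m'$ with the following property. Whenever the $n$-tuples of $p$-subsets of an $m'$-set are colored with $c$ colors, there are $m$-subsets $Y_1,\dots,Y_n$ such that all tuples with $i$-th entry contained in $Y_i$, for every $i$, have one color.

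For each perfect square $m$, take $M$ sufficiently large and a rule on $X_M$ whose worst error is at most $R+1/m$. An $n$-tuple of sets of coordinate values and an order type determine a system. Color each tuple by the list, over all order types, of the values (A-8) rounded to multiples of $1/m$. The number of colors does not depend on $M$.

Apply the theorem to the powers of $3$ in $\{1,\dots,M\}$, once for each $q$. We obtain a subgrid $Y_1\times\dots\times Y_n$ of powers of $3$, with $|Y_i|=m$, on which (A-8) varies by at most $1/m$ within each order type.

Pass to a subsequence of $m$ along which these values converge, and let $\phi$ denote the limit, a function of the order type. Any fixed finite arrangement of points has an order-preserving copy in all sufficiently large subgrids. We use such copies whenever we pass to the limit below.

A *move in channel $i$* changes only the $i$-th coordinates of $T$ and preserves the order type of $(x,T)$.

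**Lemma 5.** *Fix $x$ and $W$, and let $i\ne j$. Let $T^{10}$ arise from $T^{00}$ by a move in channel $i$, let $T^{01}$ arise by a move in channel $j$, and let $T^{11}$ arise by both. Then*

$$\Delta=\phi(x,T^{11},W)-\phi(x,T^{10},W)-\phi(x,T^{01},W)+\phi(x,T^{00},W)=0.\tag{A-9}$$

*Proof.* By linear interpolation and a small perturbation, every move is a succession of elementary moves, in which one coordinate of $T$ passes one adjacent coordinate of $W$. Since $\Delta$ is additive over successive moves, we may assume that both moves are elementary.

In each of the two channels, replace the adjacent pair of values by $p$ consecutive positions. Put the two coordinates of $T$ at positions $u=(u_1,u_2)$ and those of $W$ at $v=(v_1,v_2)$. When $u_1\ne v_1$ and $u_2\ne v_2$, the order type depends only on the signs of $u_1-v_1$ and $u_2-v_2$, and the four possibilities are those in (A-9). Let $\alpha(u)$ and $\beta(v)$ be the two sides of the inequality in (A-8). Put

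$$h(u,v)=\frac1{(u_1-v_1)(u_2-v_2)},$$

with $h=0$ where a factor vanishes. Hilbert's inequality [7] says that the matrix with entries $1/(u_1-v_1)$ and zero diagonal has operator norm at most $\pi$. Hence $h$ has norm at most $\pi^2$.

For each realization of the rule, replace the values of $\alpha$ and $\beta$ by their ranks, with equal ranks for equal values. Write the ranks with $\lceil\log_2(2p^2)\rceil$ binary digits. Classify the pairs with $\alpha(u)>\beta(v)$ by the first digit at which the ranks differ.

For a given digit, these pairs form a union of products $U_l\times U_l'$, indexed by the common prefix. The $U_l$ are disjoint, and so are the $U_l'$. The sum of $h$ over this union is at most $\pi^2\sum_l(|U_l||U_l'|)^{1/2}\le\pi^2p^2$ in absolute value. Therefore

$$\Bigl|\sum_{u,v}h(u,v)\,\mathbf 1\{\alpha(u)>\beta(v)\}\Bigr|\le\pi^2p^2\lceil\log_2(2p^2)\rceil.\tag{A-10}$$

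The expectation of the sum converges to $\pm\Lambda^2\Delta$, where

$$\Lambda=\sum_{1\le v_1<u_1\le p}\frac1{u_1-v_1}\sim p\ln p.$$

Thus $|\Delta|=O(1/\log p)$, and $p$ is arbitrary. ∎

Say that a sample $T$ is *inside* a sample $W$ in channel $i$ if no $i$-th coordinate of $W$ lies between $x_i$ and an $i$-th coordinate of $T$. Let $\tau$ and $\tau'$ be the order types of $(x,T)$ and $(x,W)$. Together with $\tau$ and $\tau'$, this condition determines the order in channel $i$.

Define $D_i(\tau,\tau')$ as the value of $\phi$ with $T$ inside $W$ in channel $i$, minus its value with $W$ inside $T$, the other channels being unchanged. By Lemma 5, it does not depend on how $T$ and $W$ interlace in the other channels. Put

$$\lambda_i(\tau)=\max_{\tau'}|D_i(\tau,\tau')|.$$

**Lemma 6.** *For every $\tau$, $\ \sum_i\lambda_i(\tau)\le1$.*

*Proof.* Let $\tau_i$ attain the maximum defining $\lambda_i(\tau)$. Take $T$ of type $\tau$, and for each $i$ take samples $W^{i,u}$ of type $\tau_i$, where $u=\pm1,\dots,\pm p$. In channel $i$, nest them from the inside outward in the order

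$$W^{i,-p},\dots,W^{i,-1},\ T,\ W^{i,1},\dots,W^{i,p},$$

followed by the $W^{j,v}$ with $j\ne i$, in the lexicographic order of $(j,v)$. Define

$$J_i=\frac1p\sum_u\operatorname{sgn}(u)\,\mathbf 1\{s_1(x,T)>s_2(x,W^{i,u})\}.\tag{A-11}$$

Then $|J_i|\le1$, and $EJ_i$ converges to $D_i(\tau,\tau_i)$.

For $i\ne j$, the quantity $p^4E(J_i^2J_j^2)$ is the sum over $u,u',v,v'$ of $\operatorname{sgn}(uu'vv')$ times the probability (A-8) for

$$W=(W^{i,u},W^{i,u'},W^{j,v},W^{j,v'}).$$

There are $O(p^3)$ terms with $u=u'$ or $v=v'$. The others give four times the sum over $u<u'$ and $v<v'$.

In that range the order type of $(x,W)$ is constant. The position of $T$ in channel $i$ depends only on the signs of $u,u'$, and its position in channel $j$ only on those of $v,v'$. In the other channels $T$ is innermost. By Lemma 5, the limit of (A-8) has the form $F(u,u')+F'(v,v')$, and we may take $|F|,|F'|\le1$. Since

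$$\sum_{u<u'}\operatorname{sgn}(uu')=2\binom p2-p^2=-p,$$

these terms also sum to $O(p^3)$. Hence $\limsup E(J_i^2J_j^2)=O(1/p)$.

Finally,

$$\sum_i|J_i|\le1+\sum_{i<j}\min(|J_i|,|J_j|)\le1+\sum_{i<j}(J_i^2J_j^2)^{1/4}.$$

Take expectations, apply Jensen's inequality and pass to the limit. This gives $\sum_i\lambda_i(\tau)\le1+O(p^{-1/4})$, and $p$ is arbitrary. ∎

We now construct the pattern classes. Form $b$ disjoint *blocks* of channels, which are single channels if $d\ge2$ and pairs if $d=1$. Define a base distribution on the subgrid as follows. Each block receives an independent index $u$, uniform on $\{1,\dots,m\}$. Its first channel takes the $u$-th smallest available value, and its second channel, if there is one, takes the $u$-th largest. A leftover channel is independent and uniform.

Divide $\{1,\dots,m\}$ into $\sqrt m$ runs of $\sqrt m$ consecutive indices. Fix a block $I$ and choose a run uniformly at random. Let $\nu$ be the base distribution conditioned on the index of $I$ lying in the run. Let $\nu'$ be the base distribution conditioned on the index lying outside it.

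The pair $\nu,\nu'$ is $d$-separable. For a single channel, use a quadratic that is positive exactly on a suitable interval. For a pair $I=\{i,j\}$, let $a_i$ and $a_j$ be the largest values of $x_i$ and $x_j$ on the run. Off the run, either $x_i\ge3a_i$ or $x_j\ge3a_j$. Thus $\frac52-x_i/a_i-x_j/a_j$ separates the supports.

Consider two experiments. In the first, $(\mu_1,\mu_2)=(\nu,\nu')$. In the second, $(\mu_1,\mu_2)=(\nu',\nu)$. In both, $x$ is drawn from $\nu$. Let $Q_1$ and $Q_2$ be the probabilities of deciding for $H^1$, averaged over the run. By the choice of the rule,

$$Q_1-Q_2\ge1-2R-2/m.\tag{A-12}$$

As $m\to\infty$, the probability of a tie between coordinates tends to zero. In the channels of $I$, $T_1$ is inside $T_2$ in the first experiment, and $T_2$ is inside $T_1$ in the second.

In all other respects the two experiments have the same limiting law of order types. Indeed, in block $I$ the orders of $(x,T_1)$ and $(x,T_2)$ by index are independent and uniform in the limit. In the remaining channels, independently of block $I$, all $2N+1$ points are independent draws from the base distribution.

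Let $\tau$ and $\tau'$ be the order types of $(x,T_1)$ and $(x,T_2)$ under this limiting law. Changing the channels of $I$ one at a time in (A-12), we obtain

$$1-2R\le E\sum_{i\in I}D_i(\tau,\tau')\le E\sum_{i\in I}\lambda_i(\tau).\tag{A-13}$$

The law of $\tau$ is the limiting law of the order type of $N+1$ independent draws from the base distribution, so it does not depend on $I$. Summing (A-13) over the $b$ blocks and applying Lemma 6 gives $b(1-2R)\le1$, which is (7). ∎
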